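# MULTIDIMENSIONAL STOCHASTIC APPROXIMATION WITHOUT LYAPUNOV FUNCTIONS: SOLVABLE AND UNSOLVABLE CLASSES OF CONTINUOUS SYSTEMS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** We consider $k$ continuous regression equations in $k$ unknowns, observed with locally bounded variance, and ask when the points of observation can be made to converge a.s. (almost surely) to a solution. One procedure does this for every locally Hölder system which has a solution. The same procedure succeeds for every continuous system which has nonzero degree on some bounded open set and a totally disconnected solution set. It needs no monotonicity or Lyapunov function, and it can be made asymptotically efficient at regular roots. For $k=1$ nonzero degree alone suffices. For $k\ge2$ it does not suffice for any procedure, even with exact observations. For classes defined by a family of moduli of continuity, we give necessary and sufficient conditions for a procedure to exist. All results are asymptotic.

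**2. Introduction.** For $x\in\mathbb R^k$ let $Y_x$ be a random vector in $\mathbb R^k$ with unknown mean $M(x)$. Following the work of Robbins and Monro [1] for $k=1$, Blum [2] posed two problems.

(A) Construct successive approximations which converge a.s. to a root of $M(x)=0$.

(B) For real-valued $Y_x$, construct successive approximations which converge a.s. to the point where $M$ is largest.

He showed that $X_{n+1}=X_n+a_nY_n$ solves (A) when a suitable function decreases along the vector field $M$. A Lyapunov function, or stability of $\dot x=M(x)$, remains the basic hypothesis of the subject [3], [4], [5]. Without it the recursion may follow a cycle instead of approaching a root [6]. Ruppert [7] changes the recursion so that $\|M\|^2$ plays this role, which leaves the other stationary points of $\|M\|^2$ as obstacles. Annealing and random search [8], [9], [10] escape such points by continuing to explore, and their conclusions concern convergence in probability or the convergence of a separate estimate.

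These hypotheses belong to particular methods. We ask which hypotheses problem (A) itself requires. Throughout we assume

$A_1$: $M$ is continuous;

$A_2$: the law of $Y_x$ is measurable in $x$, and $E\|Y_x\|^2$ is bounded on bounded sets.

We call $M$ a *system*. A *procedure* selects $X_n$ as a measurable function of the earlier observations and of auxiliary random numbers. It then observes $Y_n$, whose conditional law is that of $Y_x$ at $x=X_n$. The procedure *solves* a class of systems if, for each $M$ in the class and each family $Y_x$ with mean $M$ satisfying $A_2$, the whole sequence $X_n$ converges a.s. to a root. The root may be random.

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ which vanishes at $0$ and is positive elsewhere. Let $\Omega$ be a nonempty family of moduli. We say that $M$ is *of type* $\Omega$ if on each ball $\|M(x)-M(y)\|\le C\omega(\|x-y\|)$ for some constant $C$ and some $\omega\in\Omega$. We call $\Omega$ *bounded* if there is one modulus $\omega^*$ such that $\omega(s)=O(\omega^*(s))$ as $s\to0$ for every $\omega\in\Omega$. The family of all Hölder moduli is bounded. The family of all moduli, which admits every continuous $M$, is not.

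Finally, $M$ is *essential* if its Brouwer degree $\deg(M,U,0)$ is defined and nonzero for some bounded open set $U$. The set $U$ is not known to the procedure. For $k=1$ this means that $M$ takes both signs. For any $k$ it holds if $\langle M(x),x\rangle<0$ on some sphere about the origin.

Our main result, Theorem 5, says exactly when each of the following classes of systems of type $\Omega$ can be solved.

| | Arbitrary root set | Totally disconnected root set |
|---|---|---|
| Systems having a root | iff $\Omega$ is bounded | iff $\Omega$ is bounded |
| Essential systems | iff $k=1$ or $\Omega$ is bounded | always |

The last column is unchanged if the root is required to be unique. Theorem 6 shows that any solvable class can be solved with the optimal asymptotic covariance at regular roots. Theorem 7 finds a similar difference between one and several dimensions in problem (B). We give no bounds for finite samples. Even for Lipschitz systems observed exactly, the worst-case cost is exponential in $k$ [11].

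Several ideas are borrowed. Space-filling curves were applied to exact equations by Butz [12]. The pivoting rule and refining triangulations of Section 5 come from Scarf [13] and from Eaves and Saigal [14]. Their argument that a path cannot repeat itself fails when labels are drawn afresh at each visit, and we replace it by a subinvariant measure. Estimated gains are due to Venter [15] and, for systems, were studied by Wei [16]. Section 6 is related to the theory of tests which err only finitely often [17]. A gap between dimensions one and two is also known in the computability theory of Brouwer's theorem [18]. Here no computability restriction is placed on the procedure.

**3. Two lemmas on convergence.**

LEMMA 1. *Let $G$ be a continuous real function and let $s_{n+1}=s_n+d_n/n$, where $d_n/n\to0$. Suppose that each real $\tau$ has a neighborhood such that, for all large $n$ with $s_n$ in that neighborhood,*

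(i) *$d_n/G(\tau)\ge\frac12$ if $G(\tau)\ne0$;*

(ii) *$d_n\le0$ if $G$ vanishes identically near $\tau$.*

*Then $s_n$ tends to $+\infty$, to $-\infty$, or to a zero of $G$.*

PROOF. Suppose $\liminf s_n<\limsup s_n$. Each $\tau$ strictly between them is crossed infinitely often in both directions, by steps whose lengths tend to zero. By (i), $G(\tau)=0$ for all such $\tau$. Then (ii) forbids the upward crossings. Hence $s_n$ has a limit. A finite limit is a zero of $G$, by (i) and the divergence of $\sum1/n$. ∎

A *trial* is a procedure which is allowed to stop. We *repeat* a countable family of trials by choosing one at random, from a distribution which charges each of them, and making a new independent choice whenever the current trial stops.

LEMMA 2. *Suppose each trial a.s. either stops or produces a sequence with a given property, and some trial has positive probability of never stopping. Then repetition a.s. reaches a last trial, whose sequence has the property.*

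PROOF. The successive trials are independent and identically distributed, and each stops with the same probability, which is less than one. ∎

**4. A recursion along a space-filling curve.** Fix a modulus $\omega$. Call a root $\theta$ *tame* if $\|M(x)\|=O(\omega(\|x-\theta\|))$ as $x\to\theta$.

Let $\gamma:\mathbb R\to\mathbb R^k$ be constant on $(-\infty,0]$ and satisfy $\|\gamma(t)-\gamma(s)\|\le C|t-s|^{1/k}$ for $|t-s|\le1$. Call $\gamma$ *exhaustive* if it passes through each point of $\mathbb R^k$ at arbitrarily large times. Such a curve is obtained by joining Hilbert curves for the cubes $[-j,j]^k$ and running them slowly enough. Choose $\delta_n\to0$ with

$$\delta_n\ge\omega(n^{-1/(5k)})+n^{-1/5}\qquad\text{for large }n.$$

The choice $\delta_n=1/\log(n+1)$ serves for all Hölder moduli at once.

Write $[y]_b$ for the point of $[-b,b]$ nearest to $y$. Starting from $t_N=0$, where $N\ge1$, take two independent observations $Y_n,Y_n'$ at $\gamma(t_n)$ and put

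$$t_{n+1}=t_n+\frac1n\Big([\langle Y_n,Y_n'\rangle]_{n^{1/4}}-\delta_n\Big).\tag{4.1}$$

THEOREM 1. *Assume $A_1$ and $A_2$.*

(a) *Almost surely, either $t_n\to+\infty$ or $\gamma(t_n)$ converges to a root.*

(b) *If $\gamma$ is exhaustive and $M$ has a tame root, then $\gamma(t_n)$ converges a.s. to a root.*

(c) *If $\gamma(\tau)$ is a tame root and $\tau\ge1$, then $P\{\sup_nt_n\le\tau+1\}\to1$ as $N\to\infty$.*

PROOF. Let $G(t)=\|M(\gamma(t))\|^2$. Write the increment in (4.1) as $d_n/n+\zeta_n$, where $d_n/n$ is its conditional mean. The inner product has conditional mean $G(t_n)$, and its conditional second moment is bounded while $\gamma(t_n)$ lies in a bounded set. Thus, uniformly on such a set,

$$d_n=G(t_n)-\delta_n+O(n^{-1/4}).\tag{4.2}$$

Without any restriction on $t_n$ we have $d_n/n=O(n^{-3/4})$ and $E\zeta_n^2\le n^{-3/2}$.

The martingale $\sum n^{1/5}\zeta_n$ is therefore bounded in $L^2$. Let $S_n$ be its tail from index $n$ on, and let $r_n=\sum_{i\ge n}\zeta_i$. Summation by parts gives $n^{1/5}|r_n|\le2\sup_{i\ge n}|S_i|$. Hence $n^{1/5}r_n\to0$ a.s., and by the maximal inequality

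$$P\Big\{\sup_{n\ge N}n^{1/5}|r_n|\le\tfrac12\Big\}\to1\qquad(N\to\infty).\tag{4.3}$$

Put $s_n=t_n+r_n$, so that $s_{n+1}=s_n+d_n/n$. Lemma 1 applies by (4.2), since $\delta_n\to0$ and $n^{-1/4}=o(\delta_n)$. If $s_n\to-\infty$, then eventually $\gamma(t_n)=\gamma(0)$, and (4.2) forces $G(0)=0$. This proves (a).

Now let $\gamma(\tau)=\theta$ be tame. If $|t_n-\tau|\le n^{-1/5}$, concavity of $\omega$ gives $G(t_n)=O(\delta_n^2)$. So $d_n<0$ in this case, once $n$ exceeds a number which depends on $\theta$ but not on $\tau$. After enlarging that number, we have

$$s_n\le\tau\ \text{ and }\ n^{1/5}|r_n|\le\tfrac12\quad\Longrightarrow\quad s_{n+1}\le\tau.\tag{4.4}$$

Indeed, either $s_n\ge\tau-\frac12n^{-1/5}$ and $d_n<0$, or the step is too short to reach $\tau$. Together with (4.3) this gives (c).

For (b), take an index beyond which (4.4) is valid and $n^{1/5}|r_n|\le\frac12$. Then take $\tau$ with $\gamma(\tau)=\theta$ larger than the value of $s_n$ at that index. The sequence never passes $\tau$, and (a) applies. ∎

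A *curve trial* on a closed cube $Q$ is the recursion (4.1) with a curve which maps $[1,2]$ onto $Q$ and is constant on each side of $[1,2]$. It stops when $t_n>3$. By (a), it a.s. stops or converges to a root, for every continuous $M$. By (c), if $Q$ contains a tame root, its probability of stopping tends to zero as $N\to\infty$.

**5. A random walk on labelled simplices.** We now dispense with the modulus.

Place on $\mathbb R^k\times\{j\}$ the standard (Freudenthal) triangulation with vertices $2^{-j}\mathbb Z^k$, for $j=0,1,\dots$. Each refines the one before. For each simplex $\sigma$ of the $j$th triangulation, in order of increasing dimension, triangulate $\sigma\times[j,j+1]$ by joining its center to its boundary. The result is a triangulation of $\mathbb R^k\times[0,\infty)$. In the $j$th slab the simplices have projections of diameter $O(2^{-j})$, and $O(2^{kj})$ of them lie over any fixed ball.

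Let the unit vectors $e_0,\dots,e_k$ be the vertices of a regular simplex centered at $0$. To *label* a vertex $(x,t)$, take the mean $\bar Y$ of $\lceil8^{kt}\rceil$ new observations at $x$, and select the first $i$ which maximizes $\langle\bar Y,e_i\rangle$. A *door* is a $k$-dimensional face together with an assignment of the distinct labels $0,\dots,k$ to its vertices.

A *walk trial* is specified by positive integers $J,R$ and a $k$-dimensional face in level $J$ lying over the ball $\|x\|\le R$. Label this face, and stop unless a door results. Otherwise enter the simplex above it and continue as follows.

Label the one vertex of the present simplex which is not in the present door. Exactly one old vertex has the same label. Discard that vertex and forget its label. The remaining vertices form a new door, through which the walk enters the adjacent simplex. Stop if the new door is in level $J$ or does not lie over the ball.

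THEOREM 2. *Assume $A_1$ and $A_2$. A walk trial a.s. either stops or produces a bounded sequence whose cluster points form a connected set of roots. If $M$ is essential, some walk trial has positive probability of never stopping.*

PROOF. Order the vertices $v_0,\dots,v_k$ of a door by their labels. Its *positive side* consists of the points $p$ for which $(v_0,\dots,v_k,p)$ is positively oriented. Exchanging $p$ with one $v_i$ reverses the orientation. Hence a walk which crosses its first door toward the positive side crosses every door toward the positive side. We treat these walks; the others are symmetric. Call a door in level $J$ an *entrance* if its positive side is the upper one, and an *exit* otherwise.

The doors visited form a Markov chain. Let $P(D,D')$ be its transition probabilities, set equal to zero when the walk stops at $D$. Let $\pi(D)$ be the probability that independent labelling of the vertices of $D$ yields the labels of $D$.

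Suppose $D'$ is not an entrance, and let $p$ be the remaining vertex of the simplex on its negative side. The only possible predecessors of $D'$ are the doors $D_i$ in which $p$ takes the place of the vertex labelled $i$. Moreover

$$\pi(D_i)P(D_i,D')\le\pi(D')\,P\{p\text{ receives the label }i\}.$$

Summing over $i$ gives $(\pi P)(D')\le\pi(D')$. Entrances have no predecessors. Thus $\mu+\pi P\le\pi$ for every measure $\mu\le\pi$ carried by the entrances, and by induction

$$\sum_{n\ge0}\mu P^n\le\pi.\tag{5.1}$$

In particular, a walk from $D_0$ makes at most $\pi(D)/\pi(D_0)$ visits to $D$ on average. Each slab is therefore visited finitely often a.s.

Next we bound $\pi$ away from the roots. For every $y$ we have $\max_i\langle y,e_i\rangle\ge\|y\|/k$. If $y\ne0$ and $\|\bar Y-y\|\le\|y\|/(3k)$, it follows that the selected label satisfies $\langle y,e_i\rangle>0$.

Fix $\epsilon>0$ and a face in slab $j$ over a fixed ball. By uniform continuity and Chebyshev's inequality, with probability $1-O(8^{-kj})$ all its labels $i$ satisfy

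$$\langle M(x),e_i\rangle>0\quad\text{for every }x\text{ in its projection with }\|M(x)\|\ge\epsilon.\tag{5.2}$$

If there is such an $x$, (5.2) prevents the face from being a door, because $\sum e_i=0$. Thus the doors in slab $j$ over the ball whose projections meet $\{\|M\|\ge\epsilon\}$ have total weight $O(4^{-kj})$.

By (5.1), only finitely many visits are made to such doors, in all slabs together. So a walk which does not stop rises to infinity, and its points of observation satisfy $M(X_n)\to0$ and $X_{n+1}-X_n\to0$. A bounded sequence whose increments tend to zero has a connected cluster set. This proves the first assertion.

Now let $\deg(M,U,0)=d\ne0$, and take $R$ so large that the ball contains $\bar U$ in its interior. Label independently the vertices of all faces in level $J$ which meet $\bar U$. Let $f$ be the piecewise linear map equal to $e_i$ at each vertex labelled $i$. Apply (5.2) with $\epsilon=\min_{\partial U}\|M\|$. Except with probability $O(4^{-kJ})$, no door meets $\partial U$ and $\langle f,M\rangle>0$ on $\partial U$, so that $\deg(f,U,0)=d$.

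The zeros of $f$ are the barycenters of the doors, and the sign of the Jacobian distinguishes entrances from exits. Hence on this event the number of entrances in $U$ minus the number of exits in $U$ is $\pm d$, with a sign fixed by our conventions. Both numbers are always $O(2^{kJ})$. Let $W_+$ and $W_-$ be the total weights of the entrances and the exits in $U$. Taking expectations gives

$$W_+-W_-=\pm d+O(2^{-kJ}).$$

Reversing the orientation if necessary, we have $W_+-W_-\ge\frac12$ for large $J$.

Let $\mu$ be $\pi$ restricted to the entrances in $U$. Its mass is $W_+$. Consecutive doors share a vertex, so a walk which stops must reach an exit in $U$ or visit a door whose projection meets $\partial U$. By (5.1), these walks have mass at most $W_-+O(4^{-kJ})$. For large $J$ this is less than $W_+$. Hence from some entrance of positive weight the walk has positive probability of never stopping. ∎

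The two constructions can be joined, so that one need not know which hypothesis holds.

THEOREM 3. *For each $k$ and each modulus $\omega$, one procedure solves the union of the following classes:*

(i) *systems which have a root and all of whose roots are tame;*

(ii) *essential systems with a totally disconnected root set;*

(iii) *if $k=1$, all essential systems.*

PROOF. Let $k=1$. We repeat the curve trials on intervals with rational endpoints, for all $N$, together with the trials

$$X_{n+1}=X_n+\sigma Y_n/n,\qquad n\ge N.$$

Here $\sigma=\pm1$, $X_N$ is rational, and the trial stops when $|X_n|$ exceeds an integer $R$.

In such a trial the stopped noise martingale converges. Let $r_n$ be its tail. If the trial does not stop, Lemma 1 applies to $s_n=X_n+r_n$ with $G=\sigma M$, and $X_n$ converges to a root.

If $M$ takes both signs, choose $\sigma$ and $a<X_N<b$ with $\sigma M(a)>0>\sigma M(b)$. Take $R>|a|+|b|+1$. When $1/N$ and $\sup|r_n|$ are small, $s_n$ can cross neither $a$ downward nor $b$ upward, and the trial never stops. This event has positive probability for large $N$. Lemma 2 and Theorem 1 now give the result.

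Let $k\ge2$. We repeat the curve trials on cubes with rational vertices, together with walk trials modified as follows. Let $Z_m$ be the projection of the $m$th vertex labelled. Keep marks numbered $1,2,\dots$, all initially at $Z_1$. After step $m$, find the least $i\le m$, if any, whose mark is at distance at least $2^{-i}$ from $Z_m$. Move that mark to $Z_m$. Then run a curve trial with $N=m$ on the cube of side $4\cdot2^{-i}$ centered at a point of $2^{-i}\mathbb Z^k$ nearest to $Z_m$. Resume the walk if this trial stops.

We may regard the whole walk as generated in advance, and condition on it. Suppose it is infinite. An inserted trial which never stops converges to a root, so we need only consider the event that all inserted trials stop.

If $Z_m$ converges, its limit is a root and each mark moves finitely often. The cubes then shrink to that root, and all points of observation converge to it. In class (ii) this is the only case, by Theorem 2.

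If $Z_m$ does not converge, some mark moves infinitely often, since otherwise $Z_m$ would be a Cauchy sequence. The cubes belonging to this mark come from a finite collection. By Theorem 2 they eventually contain roots, and in class (i) these roots are tame. The probabilities that the corresponding trials stop tend to zero, so the event considered has probability zero.

Thus, in both classes, each trial a.s. stops or converges to a root. By Theorems 1 and 2, some trial has positive probability of never stopping, and Lemma 2 applies. ∎

**6. Classes which no procedure solves.** In this section we grant the procedure two advantages. It observes $M(X_n)$ exactly, and after $n$ observations it may announce an estimate $\hat\theta_n$ different from $X_n$. Only the estimates are required to converge.

THEOREM 4. *Let $\Omega$ be unbounded. For neither of the following classes is there a procedure whose estimates converge a.s. to a root for every member.*

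(I) *For $k\ge2$, the systems of type $\Omega$ for which $M(x)+x$ is bounded, the $i$th component is nonincreasing in $x_i$ for each $i$, and the root set is a point or a segment.*

(II) *For $k\ge1$, the systems of type $\Omega$ with exactly one root.*

PROOF. We begin with a function whose zero cannot be hit. Let $h$ belong to the middle-thirds Cantor set $K$, and let $[l_m,l_m+3^{-m}]$ be the interval of the $m$th stage containing it, for $m\ge0$. Put

$$g_h(l_m-3^{-m})=3^{-m},\qquad g_h(l_m+2\cdot3^{-m})=-3^{-m},\qquad g_h(h)=0.$$

Interpolate linearly, and use slope $-1$ outside $[-1,2]$. All slopes are $-1$ or $-\frac12$. If $y\ne h$, then $g_{h'}(y)=g_h(y)$ for all $h'\in K$ close enough to $h$.

We shall choose positive numbers $s_i$, with $s_0<1$ and $s_{i+1}\le s_i/4$, and integers $0<q_0<q_1<\cdots$. Let $A=\{0=i_0<i_1<\cdots\}$ be a finite or infinite set of integers. Put $\sigma=-1$ in case (I) and $\sigma=1$ in case (II).

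Define a continuous function $\varphi_A$ on $[0,\infty)$, equal to $1$ for large arguments, as follows. Whenever $i_r$ has a successor in $A$, the function is linear on the ramp $[s_{i_r}/2,s_{i_r}]$. Its value is $\sigma^r2^{-i_r}$ at the right end and $\sigma^{r+1}2^{-i_{r+1}}$ at the left end. It is constant on each remaining interval. Thus $\varphi_A(0)=\sigma^r2^{-i_r}$ if $i_r=\max A$, and $\varphi_A(0)=0$ if $A$ is infinite.

In case (I) let

$$M_{A,h}(x)=\big(g_h(x_1),\ \varphi_A(|g_h(x_1)|)-x_2+[x_2]_1,\ -x_3,\dots,-x_k\big).\tag{6.1}$$

If $i_r=\max A$, there is one root. It has $x_2>1$ for even $r$ and $x_2<-1$ for odd $r$. If $A$ is infinite, the roots form a segment.

In case (II) let $M_{A,h}(x)=(b(x_1),-x_2,\dots,-x_k)$. With $d(y)=\min(1,|g_h(y)|)$, the function $b$ is defined for $-1\le y\le2$ by

$$b(y)=\varphi_A(d(y)),\qquad b(y+3q_i)=\begin{cases}d(y),&i=\max A,\\ \max(d(y),s_i),&\text{all other }i\in A,\end{cases}$$

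and it equals $1$ elsewhere. There is exactly one root. It has $x_1=h+3q_i$ if $i=\max A$, and $x_1=h$ if $A$ is infinite.

For finite $A$ these systems are Lipschitz, so they are of type $\Omega$ and belong to the stated classes. If $\max A=i$, the definition uses only $s_0,\dots,s_{i-1}$ and $q_0,\dots,q_i$. If moreover $A'\cap[0,i]=A$, then $M_{A',h}$ agrees with $M_{A,h}$ on

$$E_{i,h}=\{x:\ \operatorname{dist}(x_1,h+3\mathbb Z)\ge2s_i,\ \ |x_1|<3q_{i+1}-1\}.$$

Suppose a procedure succeeds on the class. Draw $h$ from the Cantor distribution, independently of the procedure. We claim that, for finite $A$, a.s. no point of observation has its first coordinate in $h+3\mathbb Z$.

Fix the auxiliary random numbers, and suppose that for some $h$ the first such point is the $n$th. For nearby $h'\in K$ the first $n-1$ observations are unchanged. Hence so is the $n$th point, and its first coordinate is not in $h'+3\mathbb Z$ when $h'\ne h$. The set of such $h$ is therefore discrete, and so countable. Fubini's theorem proves the claim.

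Start with $q_0=1$, and suppose $s_0,\dots,s_{i-1}$ and $q_0,\dots,q_i$ have been chosen. There are finitely many sets $A$ with maximum $i$. Choose $n_i\ge i$ so that, for each of them, $\hat\theta_{n_i}$ is within $\frac12$ of the root of $M_{A,h}$ with probability at least $1-2^{-i}$. By the claim, we can then choose $s_i$ so small and $q_{i+1}$ so large that, for each of them, $X_1,\dots,X_{n_i}\in E_{i,h}$ with probability at least $1-2^{-i}$.

Now let $A$ be any infinite set and apply the procedure to $M_{A,h}$. By the Borel–Cantelli lemma, a.s. for all large $i\in A$ the estimate $\hat\theta_{n_i}$ is within $\frac12$ of the root of $M_{A\cap[0,i],h}$. In case (I) its second coordinate is alternately above $\frac12$ and below $-\frac12$. In case (II) its first coordinate tends to infinity. So for some $h$ the estimates diverge a.s.

It remains to find an infinite $A$ for which $M_{A,h}$ is of type $\Omega$. Consider the modulus

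$$\omega^*(s)=\sum_i2^{-i}\min(1,s/s_{i+1}).$$

If $\omega(s_i)<2^{-i}$ for all large $i$, then $\omega\le\omega^*$ on $[s_{i+1},s_i]$ for all large $i$. Since $\Omega$ is unbounded, some $\omega\in\Omega$ must have $\omega(s_i)\ge2^{-i}$ infinitely often. Let $A$ consist of these indices and $0$.

Over an interval of length $\delta\le1$, the ramp with index $i$ changes $\varphi_A$ by at most $4\cdot2^{-i}\min(1,\delta/s_i)$. For $i=0$ this is $O(\delta)$. Among the other ramps, those with $s_i\le\delta$ contribute at most $8\omega(\delta)$ in all. The interval meets at most one ramp with $s_i>\delta$, and by concavity this contributes at most $4\omega(\delta)$. Hence $\varphi_A$ has modulus $O(\omega)$, and $M_{A,h}$ belongs to the class. This is a contradiction. ∎

Systems in (I) are essential, since $\langle M(x),x\rangle<0$ for large $x$. If $\Omega$ is bounded by $\omega^*$, every root of a system of type $\Omega$ is tame for $\omega^*$. Theorems 3 and 4 therefore give

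THEOREM 5. *Let $\Omega$ be any nonempty family of moduli, and consider systems of type $\Omega$.*

(a) *The class of those having a root is solvable if and only if $\Omega$ is bounded. The same holds if the root set is also required to be totally disconnected, or to be a single point.*

(b) *The class of essential systems is solvable if and only if $k=1$ or $\Omega$ is bounded.*

(c) *The class of essential systems with a totally disconnected root set is always solvable.*

For $k=2$, the map $x\mapsto x+M_{A,h}(x)$ given by (6.1) takes its values in $[-2,2]^2$. So the proof of Theorem 4 also yields the following.

COROLLARY. *No deterministic or randomized method based on exact function values converges a.s. to a fixed point for every continuous map of a square into itself.*

On an interval such a method exists [19].

**7. Asymptotic efficiency.** Call a root $\theta$ *regular* if

$B_1$: $M$ is differentiable at $\theta$, with nonsingular Jacobian $B$;

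$B_2$: the covariance matrix of $Y_x$ tends to $\Sigma$ as $x\to\theta$, and $\|Y_x\|^2$ is uniformly integrable for $x$ near $\theta$.

The matrix $V=B^{-1}\Sigma(B^{-1})^{\mathsf T}$ is the Cramér–Rao bound when $M(x)=B(x-\theta)$, the errors are normal, and $B$ and $\Sigma$ are known.

THEOREM 6. *Every solvable class is solved by a procedure with the following property. If $M$ is in the class, $\theta$ is a regular root, and $P\{X_n\to\theta\}>0$, then conditionally on $X_n\to\theta$ the law of $\sqrt n(X_n-\theta)$ tends to $N(0,V)$. Here $n$ counts all observations.*

PROOF. Let $Z_m$ be the points of a procedure solving the class, and let $u_1,\dots,u_k$ be the coordinate vectors. Define auxiliary stages as follows. In stage $m$, make the $m$th observation of that procedure. Estimate $M(Z_m)$ by the mean $\hat M_m$ of $m^6$ further observations, and put

$$\rho_m=\|\hat M_m\|^{1/2}+1/m.$$

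Estimate each $M(Z_m+\rho_mu_i)$ in the same way, and form the matrix $\hat B_m$ of difference quotients.

By Chebyshev's inequality and the conditional Borel–Cantelli lemma, the error of $\hat M_m$ is eventually at most $m^{-2}$. Thus $\rho_m\to0$ a.s., and the same error bound follows for the other estimates. On the event $Z_m\to\theta$, condition $B_1$ gives $\|Z_m-\theta\|=O(\rho_m^2)$ and hence $\hat B_m\to B$.

Let $m(n)$ be the last stage completed before time $n$, so that $m(n)\le n^{1/6}$. Let $\Gamma_n=\hat B_{m(n)}^{-1}$, or $0$ if this is undefined. Let $\Pi_n$ be projection on the ball with center $Z_{m(n)}$ and radius $\rho_{m(n)}$, or the identity if no stage is complete.

Take independent indicators $\chi_n$ with $P\{\chi_n=0\}=n^{-1/2}$. If $\chi_n=0$, use time $n$ for the next auxiliary observation. Otherwise observe at $X_n=W_n$, where $W_1=0$ and

$$W_{n+1}=\Pi_{n+1}\big(W_n-\chi_n\Gamma_nY_n/n\big).$$

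Since $m(n)\to\infty$ and $\rho_m\to0$, the points $X_n$ converge a.s. to $\lim Z_m$.

Put $\Delta_n=W_n-\theta$. Fix a small $\epsilon>0$ and a large $n_0$. Let $T$ be the first $n\ge n_0$ at which one of the inequalities

$$\|Z_{m(n)}-\theta\|\le\tfrac12\rho_{m(n)},\qquad\|\Gamma_n-B^{-1}\|\le\epsilon,\qquad\|\Delta_n\|\le\epsilon$$

fails or is undefined. The root $\theta$ is isolated, so the events $\{T=\infty\}$ increase a.s. to $\{X_n\to\theta\}$ as $n_0\to\infty$.

For $n_0\le n<T$ we have $\langle\Delta_n,\Gamma_nM(W_n)\rangle\ge0.9\|\Delta_n\|^2$, and $\Pi_n$ does not increase the distance to $\theta$. Hence $v_n=\|\Delta_n\|^21_{\{T>n\}}$ satisfies

$$E\{v_{n+1}\mid\text{past}\}\le\Big(1-\frac3{2n}\Big)v_n+\frac C{n^2}.$$

It follows that $Ev_n=O(1/n)$, and that $n^{2/3}v_n$ converges a.s. by the corollary in Section 3 of [2]. On $\{T=\infty\}$, therefore, $\|\Delta_n\|=O(n^{-1/3})$, while $\rho_{m(n)}\ge n^{-1/6}$. So $W_n$ is eventually interior to its ball, and the projections cease to act. From then on

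$$n\Delta_{n+1}-(n-1)\Delta_n=-R_n-\chi_n\Gamma_n\xi_n,\tag{7.1}$$

where $\xi_n=Y_n-M(X_n)$ and $R_n=\chi_n\Gamma_nM(W_n)-\Delta_n$.

On this event $\|R_n\|\le(o(1)+1-\chi_n)\|\Delta_n\|$. The sums $\sum_{i\le n}v_i^{1/2}$ and $\sum_{i\le n}(1-\chi_i)v_i^{1/2}$ have means $O(\sqrt n)$ and $O(\log n)$. Summing (7.1), we obtain on $\{T=\infty\}$

$$\sqrt n\,\Delta_{n+1}=-n^{-1/2}\sum_{i=n_0}^n1_{\{T>i\}}\chi_i\Gamma_i\xi_i+o_P(1).$$

The normalized martingale has conditional covariance tending to $1_{\{T=\infty\}}V$, and $B_2$ gives the conditional Lindeberg condition. By the martingale central limit theorem [20, Corollary 3.1], it converges stably to a centered normal vector with that covariance. Let $n_0\to\infty$, and note that $P\{X_n\ne W_n\}\to0$. ∎

**8. Examples.** The procedure of Theorem 3, with $\delta_n=1/\log(n+1)$, covers all of the following without adjustment.

EXAMPLE I. Let $M(x)=Bx-b$ be any consistent linear system. The matrix may be singular or have eigenvalues of both signs. In the examples of [2] it is negative definite.

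EXAMPLE II. In complex notation let $M(z)=(1+i-|z|^2)z$. The only root is $0$, and $M$ points inward on large circles. Yet every nonzero trajectory of $\dot z=M(z)$ approaches the unit circle. Theorem 3 gives convergence to $0$, and under $B_2$ Theorem 6 makes the convergence efficient.

EXAMPLE III. Let $M$ be continuous and one-to-one, and let it have a root. Its degree on a ball about the root is $\pm1$, so Theorem 3(ii) applies. This extends the case of a continuous strictly monotone regression function to $k$ dimensions, with no condition on growth or smoothness.

**9. The maximum of a continuous regression function.** Now let $Y_x$ be real-valued, still subject to $A_1$ and $A_2$. Call $M$ *unimodal* if it has exactly one point $\theta$ of local maximum and this is a global maximum. A procedure solves problem (B) for a class if its points of observation converge a.s. to $\theta$ for every member.

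THEOREM 7. *Problem* (B) *is solvable for the unimodal functions of type $\Omega$ if $k=1$ or $\Omega$ is bounded. If $k\ge2$, it is not solvable for the class of all continuous unimodal functions, even with exact observations.*

PROOF. Let $\omega$ be a modulus which bounds $\Omega$, or any modulus if $k=1$. A trial has integer parameters $J,R$ and starts at $Z_J=0$. In stage $j\ge J$ it examines the cubes $Q$ centered at $Z_j$ with half-sides $2^{-j},2\cdot2^{-j},\dots$ in turn. At each point of $2^{-j}\mathbb Z^k$ reached, it estimates $M$ by the mean of $8^{kj}$ observations.

The stage ends when the largest estimate in $Q$ exceeds all those on $\partial Q$ by $\omega(2^{-j})^{1/2}+2/j$. The best point then becomes $Z_{j+1}$. The trial stops if $Q$ would leave $[-R,R]^k$.

Almost surely all errors in stage $j$ are at most $1/j$ for large $j$. In the last cube of such a stage, the maximum of $M$ exceeds its maximum on the boundary. For $k=1$ this is because the boundary consists of grid points. Otherwise it is because $M$ varies by $O(\omega(2^{-j}))$ on a grid cell. The cube therefore contains $\theta$, so that $M(Z_{j+1})\to M(\theta)$ and $Z_j\to\theta$. For each $r>0$, late stages then end before the half-side exceeds $r$. Hence a trial which never stops converges to $\theta$.

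Let $R\ge\|\theta\|+3$ and let $J$ be large. With positive probability the error bound holds in every stage. Then the first stage ends by half-side $R-1$, and each later stage starts within $\frac12$ of $\theta$ and ends by half-side $1$. The trial never stops, and Lemma 2 applies.

Now let $k\ge2$, and suppose a procedure solves (B) for all continuous unimodal functions. Apply it to $M_0(x)=-\|x\|$, so that $X_n\to0$ a.s. Choose a unit vector $v$ such that a.s. no $X_n$ is a positive multiple of $v$. All but countably many $v$ will do. Each segment $\{tv:2^{-i-1}\le t\le2^{-i}\}$ is a.s. at a positive distance from $\{X_n\}$. Hence there is an open set $O\supset\{tv:0<t\le1\}$ which the whole sequence avoids with probability at least $\frac12$.

Choose a continuous $L(t)\ge5$ on $(0,1]$ such that the ball about $tv$ of radius $2t/(L(t)-1)$ lies in $O$. Put

$$M(x)=\max\Big\{-\|x\|,\ \sup_{0<t\le1}\big(t-L(t)\|x-tv\|\big)\Big\}.$$

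The cone with index $t$ exceeds $M_0$ only in that ball, where $\frac23\|x\|\le t\le2\|x\|$. Thus $M$ is continuous and equals $M_0$ outside $O$.

At each point, $M$ agrees with one of the cones, counting $M_0$ as the cone with index $0$. If the point is not the apex of that cone, $M$ increases toward the apex. If it is an apex other than $v$, then $M$ increases in the direction $v$. So $M$ is unimodal with maximum at $v$. With probability at least $\frac12$, the procedure makes the same observations under $M$ as under $M_0$ and converges to $0$. This is a contradiction. ∎
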